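\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{prob}{Problem}
\newtheorem{prop}{Proposition}
\newtheorem{mydef}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{Minimum-Time Quantum Transport in a Trap of Finite Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how fast the ground state of a one-dimensional, continuous, compactly supported well can be carried over a fixed distance $d$ by potentials confined to a fixed bounded region. Exact transport is impossible. Whatever their shape and strength, a protocol of duration $T$ loses the particle with probability at least $\exp[-\pi E_bT/(2\hbar)-o(T)]$, where $E_b$ is the binding energy, and the constant $\pi/2$ is optimal. Suppose next that the error may be $\varepsilon\to0$, that the well moves with speed at most $V$, and that it is assisted by a correcting potential whose permitted size tends to zero more slowly than $1/\ln(1/\varepsilon)$. Then the minimum time is asymptotic to $\tau+\sqrt{\tau^2+(d/V)^2}$, uniformly in $V$, where $\tau=\hbar\ln(1/\varepsilon)/(\pi E_b)$. Without any correction, we determine the minimum time up to a factor $O(\ln\ln(1/\varepsilon))$. The lower bound on the loss extends to Gaussian tails in one dimension and to compactly supported potentials in three.
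\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{oving} a trapped particle without exciting it is an elementary operation in atomic processors and interferometers. A sufficiently slow motion does this approximately. The methods known as shortcuts to adiabaticity aim to do it exactly and in a finite time \cite{Review19}, and optimal control theory asks how short that time can be.

For a harmonic trap with bounded velocity, Stefanatos and Li \cite{SL11} gave a complete answer. Exact, or frictionless, transport reduces to steering a three-dimensional linear system, the optimal velocity is bang-bang, and the minimum time exceeds the travel time $d/V$ by less than one trap period. Other constraints are treated in \cite{Chen11}. Exact controllability results are also available for an infinitely deep square well \cite{BC06}. A well of arbitrary shape can be moved without excitation if the inertial force is compensated by a field that is uniform throughout space \cite{Masuda10,Torrontegui11}.

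In each of these models some potential is unbounded at infinity. An actual trap has a finite depth, the fields have a finite extent, and the particle can escape. Transport in traps of finite depth has been optimized numerically and experimentally \cite{Lam21,Wang26}. The losses due to tunneling and to switching the motion on and off are analyzed in \cite{Morita24,Teranishi25}. In \cite{Chakrabarti25} the loss is minimized within a Wigner--Weisskopf approximation, where it is observed that one velocity profile cannot cancel all transitions to the continuum. Rigorous results include the usual quantum speed limits \cite{Deffner17}, a positive minimal time for control by a uniform field \cite{BCT14}, and ionization bounds for intense pulses \cite{FKS96}. To our knowledge, the smallest loss attainable in a given time has not been determined.

In this article we find that loss on the exponential scale, for a continuous, compactly supported well on the line and controls confined to a fixed interval. Its optimal value is
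\begin{equation}\label{law1}
\exp\left[-\frac{\pi E_bT}{2\hbar}+o(T)\right].
\end{equation}
Stronger controls cannot improve the exponent, and the well enters it only through the binding energy $E_b$. We then impose the velocity bound of \cite{SL11} and allow a correcting potential that vanishes with the error $\varepsilon$, more slowly than $1/\ln(1/\varepsilon)$. For fixed $d$ and $\varepsilon\to0$, the minimum time is asymptotic to
\begin{equation}\label{law2}
\Theta=\tau+\sqrt{\tau^2+(d/V)^2},\qquad \tau=\frac{\hbar}{\pi E_b}\ln\frac1\varepsilon .
\end{equation}
It is attained by a trap that waits, travels at almost full speed, and waits again. For a strictly rigid trap our bounds differ by a factor $O(\ln\ln(1/\varepsilon))$, which we have not been able to remove.

The obstruction lies in the tail of the bound state, which extends beyond the reach of the controls and must nevertheless be changed. In its qualitative form this is a unique continuation phenomenon, related to \cite{KPV03}. In the next section we formulate the problem and encode the tail in one holomorphic function of time. In section \ref{sec:solution} we derive the lower bounds from this function and construct protocols that match them.

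\section{Optimal Control Formulation for a Trap of Finite Depth}

We use units with $\hbar=2m=1$, and $\|\cdot\|$ is the $L^2$ norm in $x$. Let $W$ be real, continuous and supported in $[-R,R]$, and suppose that $H=-\partial_x^2+W$ has a bound state. The spectrum of $H$ consists of $[0,\infty)$ and finitely many simple eigenvalues $-\Omega_0<\dots<-\Omega_N<0$. We write $\Omega_j=\kappa_j^2$ with $\kappa_j>0$. The normalized real eigenfunctions satisfy
\[
\phi_j(x)=c_j^\pm e^{-\kappa_j|x|},\qquad \pm x\ge R .
\]
For the ground state we drop the index. Thus $\phi>0$, $c^\pm>0$ and $\Omega=\kappa^2=E_b$.

Fix a distance $d>0$ and a number $D>R$. The controls act in the interval $I=[-D,d+D]$.

\begin{mydef}
A protocol of duration $T$ is a pair $(s,q)$. The path $s$ is Lipschitz on $[0,T]$, with $s(0)=0$, $s(T)=d$ and $[s(t)-R,s(t)+R]\subset I$. The correction $q(x,t)$ is real, measurable, bounded, and zero for $x\notin I$.
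\end{mydef}

The wavefunction obeys
\begin{equation}\label{schr}
i\psi_t=-\psi_{xx}+[W(x-s(t))+q(x,t)]\psi,\qquad \psi(0)=\phi .
\end{equation}
The \emph{error} and the \emph{loss} of the protocol are
\[
\Err=1-|\langle\phi(\cdot-d),\psi(T)\rangle|^2,\qquad
\Loss=1-\sum_{j=0}^N|\langle\phi_j(\cdot-d),\psi(T)\rangle|^2 .
\]
The loss is the probability that the particle is no longer bound, and $\Loss\le\Err$. If no bound is imposed on $q$, the total potential in (\ref{schr}) is an arbitrary bounded real function supported in $I$. The letters $C,c$ denote positive constants that may change from line to line.

Outside $I$ the particle is free. We call $u$ a \emph{free wave} if it is continuous in time with values in $L^2(-\infty,0)$ and satisfies $iu_t+u_{xx}=0$ for $x<0$ in the sense of distributions. No condition is imposed at $x=0$. Let $*$ denote convolution in time. If $u$ is a bounded free wave and $k\in W^{1,1}(\R)$, then $(k*u)_{xx}=-ik'*u$. Hence $k*u$ has a trace at $x=0$, and
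\begin{equation}\label{trace}
|(k*u)(0,t)|\le C\int\big(|k|+|k'|\big)(t-t')\,\|u(t')\|\,dt' .
\end{equation}

We write $\hat k(\lambda)=\int k(t)e^{-i\lambda t}dt$. Since distinct exponentials are linearly independent, we can fix a complex function $\rho\in C_c^\infty(-1,1)$ with
\[
\hat\rho(\Omega)=1,\qquad \hat\rho(0)=\hat\rho(\Omega_1)=\dots=\hat\rho(\Omega_N)=0 .
\]
The quantity $e^{-i\Omega t}(\rho*u)(0,t)$ measures the amplitude of the ground state tail. We now show that, when little is radiated, it is close to a holomorphic function.

\begin{prop}[The tail amplitude]\label{prop:tail}
Let $u$ be a free wave on $[0,T]$ with $\|u(t)\|\le2$. Suppose that $0<\delta\le1$ and
\begin{equation}\label{ends}
\Big\|u(0)-\sum_ja_je^{\kappa_jx}\Big\|\le\delta,\qquad
\Big\|u(T)-\sum_jb_je^{\kappa_jx+i\Omega_jT}\Big\|\le\delta .
\end{equation}
Then there is a function $B$, holomorphic for $\im z>0$ and $C^1$ for $\im z\ge0$, such that
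\begin{align}
|B(z)|+|B'(z)|&\le Ce^{\Omega\im z}, &&\im z\ge0,\label{B1}\\
|B'(t)|&\le C\delta, && t\in\R\setminus(-1,T+1),\label{B2}\\
|B(-1)-a_0|+|B(T+1)-b_0|&\le C\delta,\label{B3}\\
|B(t)-e^{-i\Omega t}(\rho*u)(0,t)|&\le C\delta, &&1\le t\le T-1.\label{B4}
\end{align}
The constant depends only on $\kappa_0,\dots,\kappa_N$ and $\rho$.
\end{prop}

\begin{IEEEproof}
By linear independence, $|a_j|,|b_j|\le C$. We extend $u$ to $t<0$ as $\sum_ja_je^{\kappa_jx+i\Omega_jt}$ plus the free evolution, on the whole line, of the first remainder in (\ref{ends}), extended by zero. We do the same for $t>T$. The result is a free wave on $\R$ with $\|u(t)\|\le C$. Outside $(0,T)$ it stays within $\delta$ of the corresponding sum of exponentials.

Let $k\in C_c^\infty(-1,1)$ satisfy $\hat k(0)=0$, and split it as $k=k_++k_-$, where
\[
k_\pm(z)=\frac1{2\pi}\int_{\pm\lambda>0}\hat k(\lambda)e^{i\lambda z}d\lambda .
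\]
Two integrations by parts give
\begin{equation}\label{kdecay}
|k_\pm^{(l)}(z)|\le C_l(1+|z|)^{-2},\qquad \pm\im z\ge0,\quad l\ge0 .
\end{equation}
We claim that the part of $u$ with positive energy is small:
\begin{equation}\label{positive}
|(k_-*u)(0,t_0)|\le C\delta,\qquad t_0\in\R .
\end{equation}
Consider the test function
\[
\zeta(x,t)=\frac1\pi\int_0^\infty\hat k(-\xi^2)\sin(\xi x)\,e^{i\xi^2(t-t_0)}d\xi .
\]
It satisfies $\zeta_t=-i\zeta_{xx}$, $\zeta(0,t)=0$ and $\zeta_x(0,t)=k_-(t_0-t)$. Its $L^2$ and $H^2$ norms are finite and independent of $t$ and $t_0$. By the Riemann--Lebesgue lemma it tends weakly to zero as $t\to\pm\infty$. If $u$ is $C^1$ in time with values in $L^2$, and hence continuous with values in $H^2$, Green's formula gives
\[
\frac{d}{dt}\int_{-\infty}^0\zeta u\,dx=-ik_-(t_0-t)\,u(0,t).
\]
We integrate over $t\in\R$. The exponentials $e^{\kappa_jx}$ contribute nothing at $t=\pm\infty$, and the two remainders contribute at most $2\delta\|\zeta\|$. This proves (\ref{positive}) for regular $u$. In general we apply the same argument to the convolution of $u$ with a nonnegative mollifier in time, and pass to the limit using (\ref{trace}).

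Now put
\[
G(z)=\left[\int\rho_+(z-t)u(t)\,dt\right]_{x=0},\qquad B(z)=e^{-i\Omega z}G(z).
\]
By (\ref{trace}) and (\ref{kdecay}), $G$ and $G'$ are holomorphic in the upper half-plane, and continuous and bounded by $C$ on its closure. This gives (\ref{B1}). Let $k=\rho'-i\Omega\rho$. Applying (\ref{positive}) to $\rho$ and to $k$, we find for real $t$
\[
G(t)=(\rho*u)(0,t)+O(\delta),\qquad e^{i\Omega t}B'(t)=(k*u)(0,t)+O(\delta).
\]
The first relation contains (\ref{B4}). Convolution with $\rho$ preserves $e^{i\Omega t}$ and annihilates the other $e^{i\Omega_jt}$, while convolution with $k$ annihilates all of them. Both kernels are supported in $(-1,1)$, so (\ref{B2}) and (\ref{B3}) follow from (\ref{trace}).
\end{IEEEproof}

We shall see that $\Err=0$ cannot be achieved. The time-optimal problem must therefore include a tolerance.

\begin{prob}\label{problem}
Given $\varepsilon\in(0,1)$, $V\in(0,\infty]$ and $\eta\in[0,\infty]$, find the infimum $T_*(\varepsilon,V,\eta)$ of the durations of protocols with
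\[
|\dot s|\le V,\qquad |q|\le\eta,\qquad \Err\le\varepsilon .
\]
\end{prob}

The case $\eta=0$ is rigid transport, and $\eta=\infty$ is unrestricted control inside $I$.

\section{Asymptotically Time-Optimal Solution and Examples}\label{sec:solution}

We begin with the lower bounds. They use the following classical result of potential theory \cite[ch.~4]{Ransford95}.

\begin{theorem}[Two-constants theorem]\label{thm:two}
Let $f$ be holomorphic for $\im z>0$ and continuous for $\im z\ge0$. Suppose that $|f|\le M$ everywhere and $|f|\le M\delta$ on $\R\setminus(-1,T+1)$, where $0<\delta\le1$. Then, for $\im z>0$,
\[
|f(z)|\le M\delta^{\alpha(z)/\pi},\qquad \alpha(z)=\arg\frac{z+1}{T+1-z}\in(0,\pi).
\]
\end{theorem}

In the setting of proposition \ref{prop:tail}, take $f=e^{i\Omega z}B'$ and write $\delta=e^{-L}$. We obtain
\begin{equation}\label{Bprime}
|B'(z)|\le C\exp\left[\Omega\im z-L\alpha(z)/\pi\right].
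\end{equation}
The level sets of $\alpha$ are circular arcs from $-1$ to $T+1$. If $z=t+iy$ and $\alpha(z)<\pi/2$, then $\tan\alpha(z)=y(T+2)/[(t+1)(T+1-t)-y^2]$. Consequently
\begin{equation}\label{height}
y\le h(t)\tan\alpha(z),\qquad h(t)=\frac{(t+1)(T+1-t)}{T+2}\le\frac{T+2}4 .
\end{equation}

\begin{theorem}[Speed limit for arbitrary localized controls]\label{thm:limit}
There is a constant $C$, depending only on $W$, $d$ and $D$, such that every protocol of any duration $T>0$ satisfies
\begin{equation}\label{limit}
\Loss\ge\exp\left[-\frac{\pi\Omega T}2-C(T+2)^{1/3}\ln^{2/3}(T+2)\right].
\end{equation}
\end{theorem}

\begin{IEEEproof}
First let $u$ be any free wave as in proposition \ref{prop:tail}, with $a_0\ne b_0$, and let $0<\alpha_0\le1$. We integrate $B'$ along the arc $\alpha=\alpha_0$, whose length is at most $\pi(T+2)/2$. By (\ref{B3}), (\ref{Bprime}) and (\ref{height}),
\[
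|a_0-b_0|\le C(T+2)\exp\left[\frac{\Omega(T+2)}4\tan\alpha_0-\frac{L\alpha_0}\pi\right].
\]
Since $\tan\alpha_0\le\alpha_0+\alpha_0^3$, this gives
\begin{equation}\label{master}
\ln\frac1\delta\le\frac{\pi\Omega(T+2)}4(1+\alpha_0^2)+\frac\pi{\alpha_0}\ln\frac{C(T+2)}{|a_0-b_0|}.
\end{equation}

Now take $u(x,t)=\psi(x-D,t)$, the part of the wavefunction behind the trap. Conditions (\ref{ends}) hold for every $\delta\in(0,1]$ with $\delta^2\ge\Loss$, and
\[
a_0=c^-e^{-\kappa D},\qquad |b_0|=|\langle\phi(\cdot-d),\psi(T)\rangle|\,a_0e^{-\kappa d}.
\]
Thus $|a_0-b_0|\ge a_0(1-e^{-\kappa d})$ for every protocol. The choice $\alpha_0^3=\ln(T+2)/(T+2)$ in (\ref{master}) yields (\ref{limit}).
\end{IEEEproof}

Estimate (\ref{Bprime}) also tells us when the tail can change. The function $h$ is small near the ends of the time interval, so the tail is frozen there. If the correction is small, the trap cannot advance during these periods. For $0\le\gamma<1$ we set
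\begin{equation}\label{Lambda}
\Lambda=\frac{\pi\Omega}4(1-\gamma^2),\qquad J=\left(\frac{1-\gamma}2,\frac{1+\gamma}2\right)=\{\theta:\pi\Omega\,\theta(1-\theta)>\Lambda\}.
\end{equation}

\begin{prop}[Waiting periods]\label{prop:wait}
Fix $0\le\gamma<1$. Consider a sequence of protocols with $T\to\infty$, $\|\dot s\|_\infty+\|q\|_\infty\to0$ and $\Err\le e^{-2\Lambda T}$. Then, for every $0<\theta<(1-\gamma)/2$,
\[
\limsup s(\theta T)\le0,\qquad \liminf s(T-\theta T)\ge d .
\]
\end{prop}

\begin{IEEEproof}
Apply proposition \ref{prop:tail} to $u=\psi(\cdot-D)$ with $L=\Lambda T$. Choose $\theta<\theta_1<(1-\gamma)/2$, so that $\pi\Omega\theta_1(1-\theta_1)<\Lambda$. By (\ref{height}), there are fixed $\alpha_0\in(0,1)$ and $c>0$ such that, for large $T$,
\[
(\Omega+c)\im z\le L\alpha(z)/\pi\qquad\text{if }\alpha(z)\le\alpha_0,\ \re z\le\theta_1T .
\]
By (\ref{Bprime}), $|B'(z)|\le Ce^{-c\im z}$ in this region. On the part of its boundary where $\alpha=\alpha_0$, $B'$ is exponentially small in $T$. We integrate from $-1$ along this arc and then vertically downwards. For fixed $t\in\R$ and $y>0$ we obtain
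\[
\limsup|B(\theta T+t+iy)-a_0|\le Ce^{-cy},
\]
with $C$ independent of $t$ and $y$. Define the average
\[
M=\int g_y(t)B(\theta T+t)\,dt,\qquad g_y(t)=(2\pi y^2)^{-1/2}e^{-t^2/(2y^2)} .
\]
We shift the contour by $iy$ and use $|g_y(t+iy)|=e^{1/2}g_y(t)$. Fatou's lemma, which applies by (\ref{B1}), gives
\begin{equation}\label{M1}
\limsup|M-a_0|\le Ce^{-cy}.
\end{equation}

We next evaluate $M$ from the dynamics. Let $s_1=s(\theta T)$ and $H_1=-\partial_x^2+W(x-s_1)$. Since $W$ is uniformly continuous, Duhamel's formula shows that $\psi(\theta T+t)-e^{-itH_1}\psi(\theta T)\to0$ in $L^2$, locally uniformly in $t$. Both terms solve the free equation for $x<-D$. Hence (\ref{trace}), (\ref{B4}) and dominated convergence give
\[
M=\big[m_y(H_1)\psi(\theta T)\big](-D)+o(1),\qquad m_y(E)=\hat\rho(-E)e^{-y^2(E+\Omega)^2/2}.
\]
We have $m_y(-\Omega)=1$ and $m_y(-\Omega_j)=0$ for $j\ge1$. For $E\ge0$ we have $(1+E)|m_y(E)|\le Ce^{-y^2\Omega^2/2}$. The graph norm of $H_1$ controls the supremum norm, and $\phi(-D-s_1)=a_0e^{-\kappa s_1}$. Therefore
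\[
|M|\le a_0e^{-\kappa s_1}+Ce^{-y^2\Omega^2/2}+o(1).
\]
Comparing with (\ref{M1}) and letting $y\to\infty$, we conclude that $\limsup s_1\le0$.

Finally, the pair $\big(d-s(T-t),\,q(d-x,T-t)\big)$ is a protocol for the well $W(-x)$. It has the same error, by unitarity and the symmetry $\psi(x,t)\mapsto\overline{\psi(d-x,T-t)}$. The first assertion, applied to this protocol, is the second.
\end{IEEEproof}

We turn to the construction of protocols, and fix $0<\gamma<1$. The symbol $\cO(T^{-l})$ will denote a smooth function of $(x,t)$ with the following property. The function and each of its derivatives have $L^2$ norm in $x$ at most $CT^{-l}$ for $0\le t\le T$, and at most $CT^{-l}e^{-\Lambda T}$ at $t=0$ and $t=T$. The constant may depend on the derivative. The same bounds then hold pointwise. For functions of $t$ alone, the norm is replaced by the absolute value.

The next lemma shows that, for $t/T\in J$, the tail can be changed in any prescribed slow manner, with exponentially small errors at the two ends. We use a smoothed version of the function $[z/(1-z)]^{i\Lambda T/\pi}$, which is extremal in the two-constants theorem for the interval $(0,1)$. It is also familiar from the spectral theory of the finite Hilbert transform \cite{KP59}.

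\begin{lem}[Changing the tail without radiation]\label{lem:main}
Let $F$ be smooth with $F'\in C_c^\infty(J)$. For large $T$ there is a smooth solution $u_F$ of $iu_t+u_{xx}=0$ on $x\ge0$, $0\le t\le T$, such that
\begin{equation}\label{uF}
u_F=e^{i\Omega t-\kappa x}\left[F(t/T)+\frac{ix}{2\kappa T}F'(t/T)\right]+\cO(T^{-2}).
\end{equation}
\end{lem}

\begin{IEEEproof}
Fix $f_0\in C_c^\infty(J)$ with $f_0\ge0$ and $\int f_0=1$. Let $J_0\subset J$ be a compact interval containing the supports of $f_0$ and $F'$. For a smooth probability density $\omega$ supported in a small interval $(0,\nu)$, put
\[
\Sigma(z)=\frac\Lambda\pi\int\omega(\theta')\log\frac{z-\theta'}{1-\theta'-z}\,d\theta',
\]
with arguments in $[0,\pi]$. This function is holomorphic in the upper half-plane, where $0\le\im\Sigma\le\Lambda$. Its boundary values are smooth, with bounded derivatives. They satisfy $\im\Sigma=\Lambda$ outside $(0,1)$ and $\im\Sigma=0$ on $[\nu,1-\nu]$. As $\nu\to0$, $\Sigma'(\theta)$ tends to $\Lambda/[\pi\theta(1-\theta)]$ uniformly on $J_0$. By (\ref{Lambda}) we can fix $\omega$ so that $\Sigma$ is real and $\Omega-\Sigma'\ge c>0$ on $J_0$.

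For smooth $f$ supported in $J_0$, let $f^\sharp(\theta)=f(\theta)e^{iT(\Omega\theta-\Sigma(\theta))}$. When $\xi\le1$, the phase in the integral defining $\widehat{f^\sharp}(\xi)$ has derivative at least $c(T+|\xi|)$, and its higher derivatives are $O(T)$. Repeated integration by parts shows that $\widehat{f^\sharp}$ and all its derivatives are $O((T+|\xi|)^{-M})$ there, for every $M$. Let $r$ be the inverse Fourier transform of $\chi\widehat{f^\sharp}$, where $\chi$ is smooth, equal to $1$ for $\xi\le0$ and to $0$ for $\xi\ge1$. Define the linear operator
\[
\cR f=e^{iT(\Sigma-\Omega\theta)}r .
\]
For each fixed $f$ and all $l,M$, we have
\begin{equation}\label{Rbound}
|(\cR f)^{(l)}(\theta)|\le C_{l,M}\,T^{-M}(1+|\theta|)^{-M}e^{-T\im\Sigma(\theta)} .
\end{equation}
The function $f^\sharp-r$ belongs to the Hardy space of the upper half-plane, and $e^{iT\Sigma}$ is bounded and holomorphic there. Their product is $(f-\cR f)e^{iT\Omega\theta}$. By the Paley--Wiener theorem, its Fourier transform vanishes on $(-\infty,0]$.

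We take $f=F'+\lambda f_0$, with $\lambda$ determined by $\lambda=\int\cR f$. By (\ref{Rbound}) this linear equation has a solution for large $T$, and $\lambda=O(T^{-M})$ for every $M$. Set
\[
A(t)=F(0)+\int_{-\infty}^{t/T}(f-\cR f)\,d\theta .
\]
The difference $A(t)-F(t/T)$ equals $-\int_{-\infty}^{t/T}\cR f$ for $t\le0$, and $\int_{t/T}^\infty\cR f$ for $t\ge T$. Hence it is $\cO(T^{-M})$ for every $M$. Moreover, the Fourier transform of $A'e^{i\Omega t}$ vanishes on $(-\infty,0]$. After an integration by parts this gives
\begin{equation}\label{norad}
\int_\R e^{i(\xi^2+\Omega)t}A''(t)\,dt=0,\qquad \xi\in\R .
\end{equation}

Let $g$ be a Schwartz function equal to $xe^{-\kappa x}/(2\kappa)$ for $x\ge0$. Direct differentiation shows that
\[
U=e^{i\Omega t-\kappa x}\Big[A+\frac{ix}{2\kappa}A'\Big]\quad\text{satisfies}\quad iU_t+U_{xx}=-e^{i\Omega t}A''g,\qquad x\ge0 .
\]
We put $u_F=U+w$, where $w$ is the solution of $iw_t+w_{xx}=e^{i\Omega t}A''g$ with spatial Fourier transform
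\[
\hat w(\xi,t)=-i\hat g(\xi)e^{-i\xi^2t}\int_{-\infty}^te^{i(\xi^2+\Omega)t'}A''(t')\,dt' .
\]
An integration by parts bounds the last integral by $\Omega^{-1}(|A''(t)|+\int|A'''|)=O(T^{-2})$. At $t=0$ it is $O(T^{-2}e^{-\Lambda T})$ by (\ref{Rbound}). The same holds at $t=T$, since (\ref{norad}) lets us integrate over $(T,\infty)$ instead. This controls all spatial derivatives of $w$, and the equation controls the time derivatives. Thus $w=\cO(T^{-2})$.
\end{IEEEproof}

It remains to join two such tails by a solution with a real potential. We recover the potential from a prescribed density and phase, as in the fast-forward method \cite{Masuda10,Torrontegui12}. Since the wavefunction is now prescribed on both sides, the total probability and the relative phase of the two tails must both be matched.

\begin{prop}[Protocols with a small correction]\label{prop:protocol}
Fix $0<\gamma<1$. Let $\sigma$ be nondecreasing, with $\sigma'\in C_c^\infty(J)$, $\sigma(0)=0$ and $\sigma(1)=d$. For all large $T$ there is a protocol with
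\[
s(t)=\sigma(t/T),\qquad \|q\|_\infty\le C/T,\qquad \Err\le e^{-2\Lambda T}.
\]
\end{prop}

\begin{IEEEproof}
We first attach the tails. Put
\[
\varphi(x,t)=\phi(x-s(t)),\qquad \psi_0=e^{i\Omega t+i\dot sx/2}\varphi,\qquad F_\pm=c^\pm e^{\pm\kappa\sigma}.
\]
Let $f_0$ be as in the preceding proof. When it multiplies a function of $(x,t)$, it is evaluated at $t/T$. For a real parameter $p$ with $|p|\le\sqrt T$, define the free solutions
\[
u_-(x,t)=u_{F_-}(-x,t),\qquad u_+=u_{F_+}+ipT^{-2}u_{f_0F_+}.
\]
By (\ref{uF}), $u_-=\psi_0+\cO(T^{-2})$ for $x\le-R$, and $u_+=(1+ipT^{-2}f_0)\psi_0+\cO(T^{-2})$ for $x\ge d+R$. These bounds, and those below, are uniform in $p$.

Let $\chi_+$ increase smoothly from $0$ to $1$, with $\beta=\chi_+'\in C_c^\infty(d+R,d+D)$, and let $\chi_-(x)=\chi_+(d-x)$. Then
\[
\psi_1:=\psi_0+\sum_\pm\chi_\pm(u_\pm-\psi_0)=\psi_0\,e^{ipT^{-2}f_0\chi_+}+\cO(T^{-2}).
\]
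The remainder is supported in the supports of $\chi_\pm$, where $\varphi$ is smooth. Hence $|\psi_1|^2=\varphi^2+n_1$ with $n_1=\cO(T^{-2})$. By the Cauchy--Schwarz inequality, the bounds on $n_1$ also hold in $L^1$. On $I$ the function $\varphi$ is bounded below, so there $\psi_1=|\psi_1|e^{iS_1}$ with
\begin{equation}\label{S1}
S_1=\Omega t+\dot sx/2+pT^{-2}f_0\chi_++\cO(T^{-2}).
\end{equation}

We next restore the continuity equation. Let $\bar n(t)=\int_\R n_1\,dx$. For a small real function $\mu(t)$, still to be chosen, define a density and a current by
\[
n=\varphi^2+n_1-\bar n\beta+\mu\beta',\qquad j=-\int_{-\infty}^xn_t\,dx' .
\]
Then $\int n\,dx=1$, so we also have $j=\int_x^\infty n_t\,dx'$. Outside $I$ and near its endpoints, $\psi_1$ is a free solution and $n=|\psi_1|^2$. There $j$ therefore equals the current $2\im(\bar\psi_1\partial_x\psi_1)$. On $I$ we have
\begin{equation}\label{current}
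j-\dot sn=-\dot\mu\beta-\dot s\mu\beta'+j_1,
\end{equation}
where
\[
j_1=-\int_{-\infty}^x\partial_t(n_1-\bar n\beta)\,dx'-\dot s(n_1-\bar n\beta)=\cO(T^{-2})
\]
does not depend on $\mu$. Define the phase on $I$ by
\[
S(x,t)=S_1(-D,t)+\int_{-D}^x\frac{j}{2n}\,dx' .
\]
Near the left endpoint $S=S_1$. Near the right endpoint $S-S_1$ depends only on $t$. By (\ref{S1}) and (\ref{current}), it vanishes precisely when
\begin{equation}\label{ode}
\dot\mu\int_I\frac\beta n=-\dot s\mu\int_I\frac{\beta'}n+\int_I\frac{j_1}n-2pT^{-2}f_0+r_1(t),
\end{equation}
where $r_1=\cO(T^{-2})$ comes from the remainder in (\ref{S1}) and does not depend on $\mu$.

We solve the ordinary differential equation (\ref{ode}) with $\mu(0)=0$. As long as $|\mu|$ is below a small fixed constant, $n$ is bounded above and below on $I$. The equation then has the form
\[
\dot\mu=\frac{A_1}T\,\mu-\frac{pf_0A_2}{T^2}+\frac{A_3}{T^2},\qquad |A_1|,|A_2|,|A_3|\le C,\quad A_2\ge c,
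\]
with coefficients that depend smoothly on $\mu$ and $p$. Gronwall's inequality gives $|\mu|\le C(1+|p|)/T$. For large $T$ the solution thus exists on $[0,T]$ and depends continuously on $p$. Variation of constants gives
\[
T\mu(T)=-pM_1(p)+M_2(p),\qquad M_1\ge c,\quad |M_2|\le C .
\]
By the intermediate value theorem there is a $p$, bounded independently of $T$, for which $\mu(T)=0$. We fix this value. Then $\mu=O(T^{-1})$ and $\dot\mu=O(T^{-2})$, and differentiation of (\ref{ode}) gives $\ddot\mu=O(T^{-2})$.

Let $\Psi=\sqrt n\,e^{iS}$ on $I$ and $\Psi=\psi_1$ outside. The two expressions agree near the endpoints. Since $n_t+2(nS_x)_x=0$, we have $i\Psi_t=-\Psi_{xx}+Q\Psi$, where $Q=0$ outside $I$ and
\[
Q=\frac{(\sqrt n)_{xx}}{\sqrt n}-S_t-S_x^2\qquad\text{on }I .
\]
The first term is $\varphi_{xx}/\varphi+O(T^{-1})=W(x-s)+\Omega+O(T^{-1})$. By (\ref{S1}) and (\ref{current}), $S_t=\Omega+O(T^{-2})$ and $S_x=O(T^{-1})$. Hence $q=Q-W(x-s)$ is real, supported in $I$ and $O(T^{-1})$.

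At $t=0$ and $t=T$ we have $\mu=\dot s=f_0=0$, so (\ref{ode}) gives $\dot\mu=O(T^{-2}e^{-\Lambda T})$. It follows that
\[
\|\Psi(0)-\phi\|+\|\Psi(T)-e^{i\Omega T}\phi(\cdot-d)\|\le CT^{-2}e^{-\Lambda T}.
\]
The evolution (\ref{schr}) is unitary, so $\Err\le CT^{-4}e^{-2\Lambda T}\le e^{-2\Lambda T}$ for large $T$.
\end{IEEEproof}

For a rigid trap we use the standard iteration behind exponential adiabatic estimates \cite{Neishtadt84,Nenciu93}, together with a double exponential profile of the kind used in quadrature \cite{TM74}. A related estimate for a two-level system, with a slightly larger power of the logarithm, appears in \cite{SL26}.

\begin{prop}[Rigid protocols]\label{prop:rigid}
Let $\tau=\ln(1/\varepsilon)/(\pi\Omega)$. For all sufficiently small $\varepsilon$ and all $V\in(0,\infty]$,
\[
T_*(\varepsilon,V,0)\le d/V+C\tau\ln\tau,
\]
where $C$ depends only on $W$ and $d$.
\end{prop}

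\begin{IEEEproof}
Let $\ell=d/V$, let $Y$ be large, and let $k(t)$ be the probability density proportional to $\exp[-\cosh(t/Y)]$. Consider the velocity
\[
v(z)=d\int_0^1k(z-\ell\theta)\,d\theta .
\]
On the real line $0\le v\le V$ and $\int v=d$. Since $\cos1>1/2$, we have $|k(t+iy)|\le CY^{-1}\exp[-\frac12\cosh(t/Y)]$ for $|y|\le Y$. In this strip, therefore, $|v|\le C/Y$ and $\int|v(t+iy)|dt\le C$, uniformly in $\ell$.

In the moving frame, $\Phi=e^{-i\Omega t}\psi(x+s(t),t)$ obeys $i\Phi_t=(K-\dot sP)\Phi$, with $K=H+\Omega$ and $P=-i\partial_x$. Let $\Pi$ be the orthogonal projection onto $\phi^\perp$, and let $X=H^2(\R)\cap\phi^\perp$. The operator $K:X\to\phi^\perp$ has a bounded inverse. Define entire $X$-valued functions by $w_0=0$ and
\[
w_{l+1}=K^{-1}\big[iw_l'+v\,\Pi P(\phi+w_l)-v\langle\phi,Pw_l\rangle w_l\big],
\]
where the inner product is linear in its second argument. We use the norms
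\[
|w|_y=Y\sup_{|\im z|\le y}\|w(z)\|_X+\sup_{|y'|\le y}\int\|w(t+iy')\|_X\,dt .
\]
We have $|w_1|_Y\le C_1$, and Cauchy's formula gives $|w'|_{y-\Delta}\le|w|_y/\Delta$. For $\Delta\le y\le Y$, the iteration map on the ball $|w|_y\le2C_1$ thus has Lipschitz constant at most $C(\Delta^{-1}+Y^{-1})$ from $|\cdot|_y$ to $|\cdot|_{y-\Delta}$. Fix $\Delta$ so that this is at most $1/2$ for large $Y$. By induction,
\[
|w_{l+1}-w_l|_{Y-l\Delta}\le2^{-l}C_1,\qquad 0\le l\le Y/\Delta .
\]
For $l=\lfloor Y/\Delta\rfloor$, put
\[
\Phi=Z(t)(\phi+w_l),\qquad Z(t)=\exp\Big(i\int_{-\infty}^tv\langle\phi,Pw_l\rangle\,dt'\Big).
\]
Both $|Z|$ and $\|P\Phi\|$ are bounded by $C$, and $w_l\to0$ as $t\to\pm\infty$. Since $\langle\phi,P\phi\rangle=0$,
\[
i\Phi_t-(K-vP)\Phi=ZK(w_{l+1}-w_l).
\]
The norm of this residual in $L^1(\R;L^2)$ is at most $Ce^{-cY}$.

Finally, restrict $k$ to $|t|\le Y\ln Y$ and normalize it again. The resulting velocity $\tilde v$ satisfies $0\le\tilde v\le V$, $\int\tilde v=d$ and $\int|\tilde v-v|\le Ce^{-Y/2}$. It defines a protocol of duration $\ell+2Y\ln Y$. With $v$ replaced by $\tilde v$ in the equation, the residual of $\Phi$ is still at most $Ce^{-cY}$. Duhamel's formula gives $\Err\le Ce^{-cY}$, and we take $Y$ to be a large fixed multiple of $\tau$.
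\end{IEEEproof}

\begin{theorem}[Minimum time]\label{thm:solution}
Fix $W$, $d$ and $D$, and let
\[
\tau=\frac1{\pi\Omega}\ln\frac1\varepsilon,\qquad \Theta=\tau+\sqrt{\tau^2+(d/V)^2}.
\]
As $\varepsilon\to0$, the solution of problem \ref{problem} behaves as follows.
\begin{enumerate}
\item For fixed $V,\eta\in(0,\infty]$, we have $T_*(\varepsilon,V,\eta)=(2+o(1))\tau$.
\item If $\eta=\eta(\varepsilon)\to0$ and $\eta\tau\to\infty$, then, uniformly in $V\in(0,\infty]$,
\[
T_*(\varepsilon,V,\eta)=(1+o(1))\,\Theta .
\]
\item For rigid transport, uniformly in $V\in(0,\infty]$,
\[
(1-o(1))\,\Theta\le T_*(\varepsilon,V,0)\le d/V+C\tau\ln\tau .
\]
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
By theorem \ref{thm:limit}, every protocol with $\Err\le\varepsilon$ satisfies
\begin{equation}\label{twotau}
T\ge(2-o(1))\tau .
\end{equation}
Conversely, for any $\gamma\in(0,1)$, proposition \ref{prop:protocol} achieves $\Err\le\varepsilon$ in the time $T=2\tau/(1-\gamma^2)$, with $\dot s$ and $q$ of order $1/T$. Since $\gamma$ is arbitrary, part 1 follows.

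For the other parts, write $\ell=d/V$ and note the identity
\begin{equation}\label{identity}
\frac{2\tau}\Theta+\frac{\ell^2}{\Theta^2}=1 .
\end{equation}
To prove uniformity in $V$, it suffices to consider sequences $(\varepsilon,V)$ along which $\varepsilon\to0$ and $\ell/\Theta$ tends to some $\gamma_0\in[0,1]$. Fix $\nu\in(0,1)$.

We prove the lower bound assuming only $\eta\to0$. Suppose that along a subsequence there are admissible protocols of duration at most $(1-\nu)\Theta$. Holding the trap at rest at the end does not change the error, so we may take $T=(1-\nu)\Theta$. By (\ref{identity}),
\[
\frac\ell T\to\frac{\gamma_0}{1-\nu},\qquad \frac{2\tau}T\to\frac{1-\gamma_0^2}{1-\nu}.
\]
Since $\ell\le T$, we have $\gamma_0<1$. By (\ref{twotau}) we have $\gamma_0>0$, so $\ell\to\infty$ and $V\to0$. Eventually $2\tau>(1-\gamma_0^2)T$, and proposition \ref{prop:wait} applies with $\gamma=\gamma_0$. For every $0<\theta<(1-\gamma_0)/2$ it gives
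\[
d-o(1)\le s(T-\theta T)-s(\theta T)\le V(1-2\theta)T .
\]
Hence $\lim\ell/T\le\gamma_0$, a contradiction. This proves the lower bounds in parts 2 and 3.

For the upper bound in part 2, take $T=(1+\nu)\Theta$. Because
\[
\frac{\gamma_0^2}{(1+\nu)^2}+\frac{1-\gamma_0^2}{1+\nu}<1,
\]
we can choose $\gamma_0/(1+\nu)<\gamma_1<\gamma<1$ with $1-\gamma^2>(1-\gamma_0^2)/(1+\nu)$. The interval $J$ has length $\gamma$, so there is a profile $\sigma$ as in proposition \ref{prop:protocol} with $\sigma'\le d/\gamma_1$. Eventually the corresponding protocol satisfies
\[
\dot s\le\frac d{\gamma_1T}\le V,\qquad |q|\le\frac CT\le\eta,\qquad \Err\le e^{-\pi\Omega(1-\gamma^2)T/2}\le\varepsilon .
\]
The upper bound in part 3 is proposition \ref{prop:rigid}.
\end{IEEEproof}

The protocols constructed for part 2 have a simple form. To leading order, the trap rests for a time $(\Theta-d/V)/2$, covers the distance at speed $V$, and rests for the same time again. During the two pauses the correction prepares and settles the tails.

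Consider, for example, the case $d/V=2\tau$. The velocity bound alone and theorem \ref{thm:limit} alone each require a time $2\tau$. Together they require $(1+\sqrt5)\tau$, which is longer by the golden ratio. When $d/V\ll\tau$ the velocity bound plays no role at leading order, and the cost per decimal digit of accuracy tends to $(2\ln10/\pi)\hbar/E_b\approx1.47\,\hbar/E_b$. We note also that (\ref{law1}) is the Boltzmann factor of the binding energy at the temperature $2\hbar/(\pi k_BT)$. The same temperature was associated in \cite{MR03} with an observer of finite lifetime $T$.

We finish with two further classes of traps for which the speed limit holds. In both, $W$ is a real continuous well with a negative eigenvalue, and the particle starts in its ground state. It evolves in an arbitrary bounded real potential $Q(x,t)$. The loss $\Loss$ is the final probability outside the negative spectral subspace of the displaced well.

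\begin{prop}[Gaussian tails and three dimensions]\label{prop:ext}
\mbox{}
\begin{enumerate}
\item In one dimension, fix $M>0$. Suppose that $|W(x)|\le Me^{-x^2/M}$ for all $x$, and that $|Q(x,t)|\le Me^{-x^2/M}$ for $x\le-M$. Then $\Loss\ge\exp(-\pi\Omega T/2-CT^{7/9})$ for large $T$, uniformly in $Q$.
\item In three dimensions, suppose that $W$ and $Q$ vanish outside a fixed ball, and fix a displacement $\mathbf d\ne0$. Then (\ref{limit}) holds, with $C$ independent of $Q$ and $T$.
\end{enumerate}
\end{prop}

\begin{IEEEproof}
In both cases there are finitely many negative eigenvalues.

In the first case, the Volterra equation for the Jost solutions gives $\phi_j=c_j^-e^{\kappa_jx}(1+O(e^{-x^2/M}))$ as $x\to-\infty$, with $c_j^-\neq0$. Put $D=T^{2/3}$. The function
\[
\psi(t)+i\int_0^te^{i(t-t')\partial_x^2}\,\mathbf 1_{x<-D}\,Q\psi(t')\,dt'
\]
solves the free equation for $x<-D$, and it differs from $\psi(t)$ by at most $MTe^{-D^2/M}$ in norm. We may assume $\Loss\le1/4$. After translation by $D$, proposition \ref{prop:tail} applies for large $T$, with $\delta=\sqrt\Loss+e^{-cT^{4/3}}$ and $|a_0-b_0|\ge ce^{-\kappa D}$. The claim follows from (\ref{master}) with $\alpha_0=T^{-1/9}$.

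In the second case, let $[\psi](r)$ be the mean of $\psi$ over the sphere of radius $r$ about a point $\mathbf x_0$. Take $r_0$ so large that the sphere of radius $r_0$ encloses the fixed ball and the displaced well. Then $\sqrt{4\pi}\,r[\psi](r)$, as a function of $x=r_0-r<0$, is a free wave of norm at most one. Under this operation each eigenfunction with eigenvalue $-\kappa_j^2$ becomes a multiple of $e^{\kappa_jx}$. For the ground state, which is simple and positive, write $r[\phi](r)=a(\mathbf x_0)e^{-\kappa r}$. Conditions (\ref{ends}) then hold whenever $\delta^2\ge\Loss$, with
\[
|b_0|\le a_0\,a(\mathbf x_0-\mathbf d)/a(\mathbf x_0).
\]
By the maximum principle, $\phi\ge ce^{-\kappa|\mathbf x|}/|\mathbf x|$ for large $|\mathbf x|$. Taking spherical means gives $a(\mathbf x_0)\ge c\sinh(\kappa|\mathbf x_0|)/(\kappa|\mathbf x_0|)$. Hence $a(l\mathbf d)\to\infty$ as $l\to\infty$, and $a(l\mathbf d)>a((l-1)\mathbf d)$ for some integer $l$. With $\mathbf x_0=l\mathbf d$, the difference $|a_0-b_0|$ is bounded below independently of $Q$ and $T$. We conclude as in theorem \ref{thm:limit}.
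\end{IEEEproof}

\section{Conclusion}

For a compactly supported well on the line, controlled within a bounded region, the exact transport that is possible in a harmonic trap gives way to a trade-off between time and loss. We found the optimal exponent $\pi E_b/(2\hbar)$ of this trade-off, and the asymptotic minimum time (\ref{law2}) when the velocity is bounded and a small correction is allowed. The distance and the control region are fixed as $\varepsilon\to0$. The limit is most restrictive for weakly bound particles, for which $\hbar/E_b$ is long.

Two questions are left open. For rigid motion we do not know whether the factor $\ln\tau$ in theorem \ref{thm:solution} is necessary. For Gaussian tails and in three dimensions we have proved the lower bound on the loss, but not that it is attained.

\end{document}
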